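# Nearly Stationary Points and the Complexity of Feasible Descent for Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferris, Kanzow and Munson showed that, under a $P_0$ condition, every constrained stationary point of the Fischer–Burmeister merit function solves the mixed complementarity problem. We ask how nearly stationary a point can be without being nearly a solution. Under the same condition and with bounded data, the projected gradient has norm at least $(c\rho)^{3^m}$, where $\rho$ is the natural residual and $m$ is the number of variables with a finite bound. The exponent is attained by affine problems. For problems on the cube $[0,1]^n$, $n\ge2$, with $P_0$ Jacobians and bounded data, we further show that: (a) on quadratic problems, their descent framework with Josephy–Newton steps needs $\Theta(\varepsilon^{-3^n})$ iterations in the worst case to reach residual $\varepsilon$ in fixed dimension, and doubly exponentially many in $n$ for a fixed small $\varepsilon$; (b) spurious local minimizers can appear unless the variables carry exponentially many bits; and (c) the best exponent available to a separable $C^1$ merit function of growth order $q\ge2$ is exactly $q^n/(q-1)^{n-1}$.

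**Key words.** Mixed complementarity problems – Fischer–Burmeister function – $P_0$-matrices – gradient inequalities – iteration complexity

## 1. Introduction

Newton-type methods for complementarity problems are commonly globalized by a smooth merit function. The usual justification has two steps. Descent produces stationary points, and stationary points are solutions if the Jacobian is a $P_0$-matrix. For the function of Fischer and Burmeister [10], the second step goes back to Facchinei and Soares [7] and De Luca, Facchinei and Kanzow [5], and to Fischer [11] in the presence of nonnegativity constraints. Ferris, Kanzow and Munson [8] proved it for arbitrary bounds. They used it to justify projected gradient steps as a safeguard for the PATH solver.

After finitely many iterations, however, a method has only reached a point that is nearly stationary. The strength of the safeguard therefore depends on a question which these theorems leave open: *how small can the projected gradient be at a point with a given residual?* This paper answers that question and determines the resulting complexity of the framework in [8].

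The closest work known to us is that of Ueda and Yamashita [17]. They show that a Levenberg–Marquardt method makes the gradient of the merit function smaller than $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, and they obtain a logarithmic bound for uniform $P$-functions. For semialgebraic data, effective Łojasiewicz inequalities provide some exponent, which depends on the degrees and on the number of variables and parameters; see Basu and Mohammad-Nezhad [1]. We are not aware of a sharp exponent, or of matching complexity bounds, under the $P_0$ condition alone.

To describe the results, let $I=\{1,\dots,n\}$ and $-\infty\le l_i<u_i\le\infty$ for $i\in I$. Let $F$ be continuously differentiable near the box $[l,u]$, and let $[\,\cdot\,]_+$ be the projection onto this box. The mixed complementarity problem (MCP) asks for a zero $x\in[l,u]$ of the natural residual
$$r(x):=x-[x-F(x)]_+ .$$
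Put $\phi(a,b):=\sqrt{a^2+b^2}-a-b$ and $\phi(\infty,b):=-b$. The reformulation used in [8], due to Billups [2], and its merit function are
$$\Phi_i(x):=\phi\big(x_i-l_i,\ \phi(u_i-x_i,-F_i(x))\big),\qquad \Psi(x):=\tfrac12\Phi(x)^T\Phi(x).$$
The function $\Psi$ is continuously differentiable [8, Proposition 5]. We compare the two quantities
$$\rho(x):=\|r(x)\|,\qquad \chi(x):=\|x-[x-\nabla\Psi(x)]_+\| .$$

Section 2 collects scalar estimates. Section 3 proves that $\chi\ge(c\rho)^{3^m}$ under the hypotheses of [8, Theorem 3], where $m$ counts the variables that are not free and $c$ depends only on bounds for the data. It also shows that the exponent cannot be lowered. For instance, there is an affine problem in six variables with a point at which $\rho=0.1$ and $\|\nabla\Psi\|<10^{-381}$.

Section 4 treats the framework of [8] on the unit cube. For polynomial data of bounded degree and size, it needs $O(\varepsilon^{-3^n})$ iterations, whatever local method is used. With the Josephy–Newton method [13] and $n\ge2$, this order is attained by a family of quadratic problems with unique, strongly regular solutions. The same family has spurious local minimizers in finite precision. These problems are easily solved by forward substitution, so the difficulty lies in the merit function. Section 5 determines how far another separable merit function can lower the exponent on the cube.

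Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces, and $\|\cdot\|_2$ is the Euclidean norm. We write $\nabla F:=(F')^T$. The set of indices with $l_i=-\infty$ and $u_i=\infty$ is $I_f$, abbreviated to $f$ in subscripts. Subscripts $a,b$ on a function of two variables denote partial derivatives. Finally, $X:=[0,1]^n$ and $\bar x:=(\frac12,\dots,\frac12)$.

## 2. Estimates for the Equation Reformulation

In this section we compare the two partial derivatives of each term of $\Psi$. Write $\Psi(x)=\sum_i\psi_i(x_i,F_i(x))$, and let $p_i$ and $z_i$ be the partial derivatives of $\psi_i$ with respect to its first and second argument at $(x_i,F_i(x))$. Then
$$\nabla\Psi(x)=p+\nabla F(x)z. \tag{1}$$

For $0\le a\le\infty$ we have the familiar bounds (cf. Tseng [16])
$$\tfrac12\min\{a,b\}\le-\phi(a,b)\le\min\{a,b\}\quad(b\ge0),\qquad |b|\le\phi(a,b)\le2|b|\quad(b\le0). \tag{2}$$
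For finite $a\ge0$ and $b\ne0$, put
$$U:=-\phi_a=1-\frac{a}{\sqrt{a^2+b^2}},\qquad V:=-\phi_b=1-\frac{b}{\sqrt{a^2+b^2}} .$$
For $a=\infty$, put $U:=0$ and $V:=1$. In both cases,
$$0\le U\le1,\qquad 0\le V\le2,\qquad U+V\ge\tfrac12. \tag{3}$$
For finite $a$, expanding the product gives $UV=\phi^2/(2(a^2+b^2))$, and hence
$$U\ge\frac{\phi(a,b)^2}{4(a^2+b^2)}. \tag{4}$$

**Lemma 1.** *Let $x\in[l,u]$ and $i\in I$. Then the following statements hold at $x$:*

*(a) $\Phi_ir_i\le0$ and $\frac12|r_i|\le|\Phi_i|\le2|r_i|$.*

*(b) $p_ir_i\ge0$, $z_ir_i\ge0$, $|p_i|\le3|\Phi_i|$, $|z_i|\le4|\Phi_i|$ and $\max\{|p_i|,|z_i|\}\ge\frac18|\Phi_i|$.*

*(c) If $i\in I_f$, then $p_i=0$ and $z_i=r_i$.*

*(d) Let $i\notin I_f$, and let $L$ bound $|F_i|$ and the finite numbers among $x_i-l_i$ and $u_i-x_i$. Then $|p_i|\ge|z_i|^3/(1280L^2)$.*

*Proof.* Let $w:=\phi(u_i-x_i,-F_i)$. If $F_i\ge0$, then $r_i=\min\{x_i-l_i,F_i\}$ and $F_i\le w\le2F_i$ by (2). If $F_i\le0$, then $r_i=-\min\{u_i-x_i,|F_i|\}$ and $\frac12|r_i|\le-w\le|r_i|$. A second application of (2) gives (a). Statement (c) holds because $\psi_i(a,b)=b^2/2$ for $i\in I_f$.

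If $\Phi_i=0$, then $p_i=z_i=0$, since $\psi_i$ is half the square of a Lipschitz function. In this case (b) and (d) are trivial. Otherwise $F_i\ne0$ and $w\ne0$. Let $U_1,V_1$ be the values of $U,V$ at $(x_i-l_i,w)$, and let $U_2,V_2$ be their values at $(u_i-x_i,-F_i)$. The chain rule yields
$$p_i=-\Phi_i\,(U_1+V_1U_2),\qquad z_i=-\Phi_i\,V_1V_2. \tag{5}$$
Since $U_1+V_1(U_2+V_2)\ge\frac14$ by (3), statement (b) follows from (a), (3) and (5).

If $l_i$ is finite, then (4) and $|w|\le2L$ give $U_1\ge\Phi_i^2/(20L^2)$. If only $u_i$ is finite, then $V_1=1$, $\Phi_i=-w$ and $U_2\ge\Phi_i^2/(8L^2)$. In both cases $|p_i|\ge|\Phi_i|^3/(20L^2)$, and (d) follows from $|z_i|\le4|\Phi_i|$. □

In particular,
$$\tfrac18\rho(x)^2\le\Psi(x)\le2n\,\rho(x)^2\qquad\text{for }x\in[l,u]. \tag{6}$$
The next lemma shows that the third power in Lemma 1 (d) is the true order away from the bounds. From now on, $\psi$ denotes the function $\psi_i$ for $l_i=0$, $u_i=1$.

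**Lemma 2.** *(a) If $|a-\frac12|\le\frac1{16}$ and $|b|\le\frac1{10}$, then*
$$\tfrac18b^2\le\psi(a,b)\le2b^2,\qquad|\psi_a(a,b)|\le36|b|^3,\qquad|\psi_b(a,b)|\ge\tfrac18|b| .$$
*(b) If $0<b\le\frac1{10}$, then $0\le\psi_a(\frac12,b)\le5b^3$ and $\psi_b(\frac12,b)\ge\frac23b$.*

*Proof.* We may assume $b\ne0$, and we use (5). At any argument $(a,b)$ with $a>0$, we have $U\le b^2/(2a^2)$ and $|V-1|\le|b|/a$.

In (a), the natural residual equals $b$, so $\frac12|b|\le|\Phi_i|\le2|b|$. Since $|w|\le2|b|$, we also have $U_1\le12b^2$, $U_2\le3b^2$ and $V_1,V_2\in[\frac12,2]$. This gives the three estimates.

In (b), we have $b\le w\le b+b^2\le1.1b$ and $w-w^2\le-\Phi_i\le w$. Moreover, $U_1\le2w^2$, $U_2\le2b^2$, $1-2w\le V_1\le1$ and $V_2\ge1$. Hence $0\le\psi_a\le1.1\cdot4.42\,b^3$ and $\psi_b\ge0.89\cdot0.78\,b$. □

## 3. Nearly Stationary Points of the Merit Function

We now bound $\chi$ from below. We need the following characterization of Fiedler and Pták [9].

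**Proposition 1.** *A square matrix $M$ is a $P_0$-matrix if and only if, for every $z\ne0$, there is an index $i$ with $z_i\ne0$ and $z_i(Mz)_i\ge0$.*

This property is the basis of the proof of [8, Theorem 3]. It does not give an estimate directly, because the selected component may be arbitrarily small. We therefore cut the vector off at a large gap between the sizes of its components.

**Lemma 3.** *Let $M\in\mathbb R^{m\times m}$ be a $P_0$-matrix with $\|M\|\le K$, where $K\ge1$. Let $\nu>1$ and $0<\kappa\le1$, and let $p,z\in\mathbb R^m$ satisfy $p_iz_i\ge0$ and $|p_i|\ge\kappa|z_i|^\nu$ for all $i$. Suppose that $0<\zeta\le1$ and $\max\{\|p\|,\|z\|\}\ge2K\zeta$. Put*
$$\theta:=\Big(\frac{\kappa}{2K}\Big)^{1/(\nu-1)},\qquad\delta:=(\theta\zeta)^{\nu^m}.$$
*Then there is an index $i$ with $|p_i|\ge\delta$ and $\operatorname{sgn}(p_i)\,(p+Mz)_i\ge\delta$.*

*Proof.* Let $\delta_k:=\theta^{-1}(\theta\zeta)^{\nu^{k-1}}$. Since $\theta<1$, we have
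$$\zeta=\delta_1\ge\dots\ge\delta_{m+1}\ge\delta,\qquad\kappa\delta_k^\nu=2K\delta_{k+1}.$$
Renumber the indices so that $|z_1|\ge\dots\ge|z_m|$, and set $z_{m+1}:=0$.

If $|z_1|<\zeta$, then $|p_i|\ge2K\zeta$ for some $i$, while $\|Mz\|\le K\zeta$. This index has the required properties.

Otherwise there is a $k\in\{1,\dots,m\}$ with $|z_k|\ge\delta_k$ and $|z_{k+1}|<\delta_{k+1}$. Apply Proposition 1 to $\hat z:=(z_1,\dots,z_k,0,\dots,0)$. We obtain an index $i\le k$ with $z_i(M\hat z)_i\ge0$. For this index, $|p_i|\ge\kappa\delta_k^\nu=2K\delta_{k+1}$, and $p_i$ has the sign of $z_i$. Therefore
$$\operatorname{sgn}(p_i)(p+Mz)_i\ge|p_i|-\|M(z-\hat z)\|\ge K\delta_{k+1}\ge\delta. \qquad\square$$

The constraints are handled by the following observation. If $x\in[l,u]$, $r_i(x)\ne0$ and $g\in\mathbb R^n$, then
$$\|x-[x-g]_+\|\ge\min\{\operatorname{sgn}(r_i)\,g_i,\ |r_i|\}. \tag{7}$$
Indeed, if $r_i>0$ and $g_i>0$, the $i$th component of $x-[x-g]_+$ is $\min\{g_i,x_i-l_i\}$, and $x_i-l_i\ge r_i$. The case of two negative signs is symmetric, and the remaining cases are trivial.

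We can now prove the first main result. Blocks with an empty index set are to be ignored.

**Theorem 1.** *Let $x\in[l,u]$ and $m:=n-|I_f|$. Assume that*

*(a) $\nabla F(x)_{ff}$ is nonsingular, and its Schur complement in $\nabla F(x)$ is a $P_0$-matrix;*

*(b) $L\ge1$ bounds $\|F(x)\|$, $\|\nabla F(x)\|$, $\|\nabla F(x)_{ff}^{-1}\|$ and all finite numbers among $x_i-l_i$ and $u_i-x_i$.*

*Then*
$$\chi(x)\ge\big(c\,\rho(x)\big)^{3^m}\qquad\text{with }c:=10^{-5}L^{-10}.$$

*Proof.* Let $G:=\nabla F(x)$, $g:=\nabla\Psi(x)$ and $J:=I\setminus I_f$. The Schur complement $S:=G_{JJ}-G_{Jf}G_{ff}^{-1}G_{fJ}$ satisfies $\|S\|\le2L^3$. By (1) and Lemma 1 (c),
$$r_f=z_f=G_{ff}^{-1}(g_f-G_{fJ}z_J),\qquad g_J=p_J+Sz_J+G_{Jf}G_{ff}^{-1}g_f. \tag{8}$$
Moreover, $\|g_f\|\le\chi$. Put $\eta:=\max\{\|p_J\|,\|z_J\|\}$. Lemma 1 gives $\|r_J\|\le16\eta$, so the first equation in (8) implies
$$\rho\le L\chi+16L^2\eta .$$
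Note that $\rho\le\|F(x)\|\le L$. Hence the assertion is clear if $\chi\ge\rho/(2L)$.

Otherwise $\eta\ge\rho/(32L^2)>0$. By Lemma 1, we can apply Lemma 3 to $S$, $p_J$ and $z_J$ with
$$\nu=3,\qquad K=2L^3,\qquad\kappa=\frac1{1280L^2},\qquad\zeta=\frac{\rho}{128L^5}.$$
Here $\theta=(5120L^5)^{-1/2}\ge1/(72L^3)$. For the resulting index $i$, Lemma 1 shows that $r_i$ has the sign of $p_i$ and that $|r_i|\ge\delta/6$. The second equation in (8) gives $\operatorname{sgn}(r_i)g_i\ge\delta-L^2\chi$. By (7), we obtain $\chi\ge\min\{\delta-L^2\chi,\ \delta/6\}$. Consequently,
$$\chi\ge\frac{\delta}{6L^2}\ge\Big(\frac{\theta\zeta}{6L^2}\Big)^{3^m}\ge\Big(\frac{\rho}{55296\,L^{10}}\Big)^{3^m}. \qquad\square$$

The case $\chi(x)=0$ is [8, Theorem 3]. We next show that the exponent is exact.

**Theorem 2.** *Let $[l,u]=X$ and $0<\varepsilon\le\frac1{10}$. There is an affine function $F$ which satisfies the assumptions of Theorem 1 with $L=1$ throughout $X$ and for which*
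$$\rho(\bar x)=\varepsilon,\qquad\chi(\bar x)\le\|\nabla\Psi(\bar x)\|\le(3\varepsilon)^{3^n}.$$

*Proof.* Let $b_i:=\frac13(3\varepsilon)^{3^{i-1}}$. This sequence decreases, with $b_1=\varepsilon$ and $b_{i+1}=9b_i^3$. By Lemma 2 (b),
$$\lambda_i:=\psi_a(\tfrac12,b_i)\big/\psi_b(\tfrac12,b_{i+1})\in[0,1].$$
Define $F_1(x):=b_1$ and $F_{i+1}(x):=b_{i+1}+\lambda_i(\frac12-x_i)$ for $i<n$. The Jacobian is strictly triangular and hence a $P_0$-matrix. The bounds hold with $L=1$, and $\rho(\bar x)=\varepsilon$.

By (1) and the choice of $\lambda_i$, the first $n-1$ components of $\nabla\Psi(\bar x)$ vanish. The last one is $\psi_a(\frac12,b_n)\le5b_n^3\le(3\varepsilon)^{3^n}$. □

Appending free variables with $F_j(x)=x_j$, evaluated at $x_j=0$, shows that $3^m$ is exact for every $1\le m\le n$. The proof also applies to the standard complementarity problem on $[0,\infty)^n$, because Lemma 2 (b) remains valid when $w=b$, $U_2=0$ and $V_2=1$.

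The construction resembles the chains $x_{i+1}=x_i^d$ that give large Łojasiewicz exponents for polynomials; see [1, Example 1] and the references there. Here $F$ is affine, and the third power comes from the merit function.

## 4. Complexity of the Algorithmic Framework

From now on, $[l,u]=X$. For $L\ge1$, let $\mathcal F(n,L)$ be the class of functions $F$ whose Jacobian is a $P_0$-matrix throughout $X$ and for which $\|F\|$, $\|\nabla F\|$ and the Lipschitz constant of $\nabla F$ are at most $L$ on $X$.

The framework of [8] combines projected gradient steps with a local method, called Algorithm A, which may or may not return a feasible trial point.

**Algorithm 1** (Ferris, Kanzow and Munson)

(S.0) Fix $x^0\in X$, $s>0$ and $\beta,\gamma,\sigma\in(0,1)$. Carry out the following steps for $k=0,1,\dots$

(S.1) Stop if $\chi(x^k)=0$.

(S.2) If Algorithm A, called at $x^k$, returns $\hat x\in X$ with $\Psi(\hat x)\le\gamma\Psi(x^k)$, let $x^{k+1}:=\hat x$.

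(S.3) Otherwise let $x^{k+1}:=[x^k-t_k\nabla\Psi(x^k)]_+$, with $t_k$ the largest of $s,s\beta,s\beta^2,\dots$ for which
$$\Psi(x^{k+1})\le\Psi(x^k)-\sigma\nabla\Psi(x^k)^T(x^k-x^{k+1}). \tag{9}$$

Let $N(\varepsilon)$ be the first index $k$ with $\rho(x^k)<\varepsilon$. We begin with a standard descent estimate.

**Lemma 4.** *Let $F\in\mathcal F(n,L)$. Then $\nabla\Psi$ is Lipschitz continuous on $X$ in the Euclidean norm, with constant $\Lambda=C_0n^2L^2$ for an absolute constant $C_0$. Moreover, every iteration satisfies*
$$\Psi(x^k)-\Psi(x^{k+1})\ge\tau\chi(x^k)^2,$$
*where $\tau=\tau_0/n^2$ and $\tau_0>0$ depends only on $L,s,\beta,\gamma,\sigma$.*

*Proof.* We have $\psi(a,b)=\frac12\phi(a,w)^2$ with $w=\phi(1-a,-b)$. On $[0,1]\times\mathbb R$, this $C^1$ function is smooth except at $(0,0)$ and $(1,0)$. The first derivatives of $\phi$ and the second derivatives of $\phi^2$ are bounded by homogeneity. The second derivatives of $w$ are $O(1/\|(1-a,b)\|)$, and the chain rule multiplies them by $\phi(a,w)\phi_b(a,w)=O(|b|)$. Thus $\psi$ has a bounded Hessian away from the two points, and $\nabla\psi$ is Lipschitz continuous. The first assertion now follows from (1), $\|z\|\le8$ and $\|F'\|\le nL$.

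By Lemma 1, $\chi\le\|\nabla\Psi\|\le7L\|\Phi\|$. Hence a step (S.2) decreases $\Psi$ by at least $(1-\gamma)\chi^2/(98L^2)$.

For (S.3), let $g:=\nabla\Psi(x^k)$ and $d:=x^k-[x^k-tg]_+$. Since $\|d\|_2^2\le t\,g^Td$, condition (9) holds whenever $t\le2(1-\sigma)/\Lambda$. So $t_k\ge\min\{s,2\beta(1-\sigma)/\Lambda\}$. All terms $g_id_i$ are nonnegative, and a component attaining $\chi(x^k)$ contributes at least $\min\{t_k,1\}\chi(x^k)^2$. The estimate follows from (9). □

Theorem 1 and Lemma 4 give an iteration bound with exponent $2\cdot3^n$. For polynomial data we remove the factor 2 by following the points of smallest projected gradient through the level sets. This idea is due to Kurdyka [15] and D'Acunto and Kurdyka [4]; see Josz [14] for unconstrained gradient iterations. We need a version that allows constraints and is uniform in $F$.

It rests on the following standard combination of semialgebraic choice, the $C^1$ monotonicity theorem and uniform finiteness [6, Chapters 3, 6 and 7]. Constant functions count as monotone.

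**Proposition 2.** *Let $Z$ be a semialgebraic set of triples $(\vartheta,v,\xi)$ with $v\in\mathbb R$. There is a number $K$ such that, for every $\vartheta$, the set $\{v\mid(\vartheta,v,\xi)\in Z\text{ for some }\xi\}$ is a union of at most $K$ points and open intervals with the following property. On each of the intervals there is a $C^1$ map $v\mapsto\xi(v)$ with monotone components and $(\vartheta,v,\xi(v))\in Z$.*

**Theorem 3.** *Let $F\in\mathcal F(n,L)$ and $0<\varepsilon\le1$. The following bounds hold for every starting point and every Algorithm A:*

*(a) $N(\varepsilon)\le(C/\varepsilon)^{2\cdot3^n}$, where $C$ depends only on $L,s,\beta,\gamma,\sigma$.*

*(b) If $F$ is a polynomial map of degree at most $d$, then $N(\varepsilon)\le C'\varepsilon^{-3^n}$, where $C'$ depends only on $n,d,L,s,\beta,\gamma,\sigma$.*

*Proof.* By Theorem 1, the algorithm does not stop before the index $N(\varepsilon)$. Each earlier iteration decreases $\Psi$ by at least $\tau(c\varepsilon)^{2\cdot3^n}$. Since $\rho\le1$ on $X$, (6) gives $\Psi\le2n$. Hence $N(\varepsilon)\le2n^3\tau_0^{-1}(c\varepsilon)^{-2\cdot3^n}$, which implies (a).

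To prove (b), define
$$\mu(v):=\min\{\chi(x)\mid x\in X,\ \Psi(x)=v\}\qquad\text{for }v\in\Psi(X).$$
Both $\Psi$ and $\chi$ are semialgebraic functions of $x$ and the coefficient vector $\vartheta$ of $F$. We apply Proposition 2 to the pairs consisting of a minimizer and the minimal value. It splits $\Psi(X)$ into at most $K=K(n,d)$ points and open intervals. On each interval, $\mu$ is monotone and is attained along a $C^1$ curve $\xi(v)$ with monotone components.

For $k<N(\varepsilon)$, the values $v_k:=\Psi(x^k)$ decrease strictly and are at least $\varepsilon^2/8$. By (6) and Theorem 1,
$$1\ge\mu(v)\ge\delta:=\Big(\frac{c\varepsilon}{4\sqrt n}\Big)^{3^n}\qquad\text{for }v\ge\varepsilon^2/8 .$$
Let $\Omega$ be the part of one of the intervals that lies in $[\varepsilon^2/8,\infty)$. Since each exceptional point equals at most one $v_k$, it suffices to show that $\Omega$ contains $O(1/\delta)$ of these values.

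For $v\in\Omega$, let $g:=\nabla\Psi(\xi(v))$. Then $\|g\|\le14L$. With $D(t):=\min\{t,1-t\}$, the definition of $\chi$ gives $\mu(v)\ge\min\{|g_i|,D(\xi_i(v))\}$ for every $i$. Therefore
$$\frac{|g_i|}{\mu(v)^2}\le\frac1\delta+\frac{14L}{\max\{D(\xi_i(v)),\delta\}^2}.$$
Differentiating $\Psi(\xi(v))=v$ yields $1\le\sum_i|g_i|\,|\xi_i'(v)|$. Since each $\xi_i$ is monotone with values in $[0,1]$, we obtain
$$\int_\Omega\frac{dv}{\mu(v)^2}\le n\int_0^1\Big(\frac1\delta+\frac{14L}{\max\{D(t),\delta\}^2}\Big)dt\le\frac{57nL}{\delta}. \tag{10}$$

The indices with $v_k\in\Omega$ are consecutive. Suppose that $v_k,v_{k+1}\in\Omega$. If $\mu(v_{k+1})\le2\mu(v_k)$, then $\mu\le2\mu(v_k)$ on $[v_{k+1},v_k]$. By Lemma 4, this interval has length at least $\tau\mu(v_k)^2$, so it contributes at least $\tau/4$ to the left side of (10). There are thus at most $228nL/(\tau\delta)$ such indices.

The remaining case $\mu(v_{k+1})>2\mu(v_k)$ can occur only if $\mu$ is nonincreasing on $\Omega$. Then $\mu(v_k)$ is nondecreasing in $k$ and stays in $[\delta,1]$, so this case occurs at most $\log_2(1/\delta)$ times. □

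We turn to the lower bound. Let $n\ge2$ and $0<\varepsilon\le\frac1{200}$. Write $y_i:=\frac12-x_i$ and consider
$$F_1(x):=\varepsilon,\qquad F_2(x):=y_1-4y_1^2,\qquad F_{i+1}(x):=y_i\quad(2\le i<n). \tag{11}$$
The Jacobian is strictly triangular, and $F\in\mathcal F(n,8)$. Forward substitution shows that $x^*=(0,1,\dots,1)$ is the only solution. No component of $F(x^*)$ vanishes, so $x^*$ is strongly regular. Thus both the global and the local convergence theory of [8] apply. Define
$$Q:=\{x\mid\|x-\bar x\|\le\tfrac1{16}\},\qquad T:=\{x\in Q\mid\Psi(x)\le\Psi(\bar x)\}.$$
On $Q$ we have $\|F\|\le\frac1{10}$, $r=F$, $\rho\ge\varepsilon$ and
$$|F_{i+1}|\ge\tfrac34|y_i|,\qquad\tfrac12\le|\partial F_{i+1}/\partial x_i|\le\tfrac32\qquad(i<n). \tag{12}$$

**Lemma 5.** *Consider problem (11), and let $x\in T$ and $g:=\nabla\Psi(x)$. Then $|y_i|\le6\varepsilon$ for $i<n$, $\|g\|\le72\varepsilon$, and*
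$$|g_n|\le(34\varepsilon)^{3^n}+1100\|g\|^2 .$$

*Proof.* We have $\Psi(\bar x)=\psi(\frac12,\varepsilon)\le2\varepsilon^2$, so (6) gives $\|F(x)\|\le4\varepsilon\le\frac1{34}$. The first two bounds follow from (12), (1) and Lemma 1.

For $i<n$, we have $g_i=p_i+(\partial F_{i+1}/\partial x_i)z_{i+1}$. Hence Lemma 2 (a) and (12) imply
$$|F_{i+1}|\le16|g_i|+576|F_i|^3\le\max\{32\|g\|,\ 34^2|F_i|^3\}.$$
Let $\varepsilon_i:=\frac1{34}(34\varepsilon)^{3^{i-1}}$, so that $\varepsilon_1=\varepsilon$ and $\varepsilon_{i+1}=34^2\varepsilon_i^3$. Since $34^2|F_i|^3\le|F_i|$, induction gives
$$|F_i|\le\max\{\varepsilon_i,\ 32\|g\|\}\qquad\text{for all }i.$$
Finally, $|g_n|=|p_n|\le36|F_n|^3$. If $|F_n|\le\varepsilon_n$, this is at most $(34\varepsilon)^{3^n}$. Otherwise it is at most $\frac{36}{34}(32\|g\|)^2\le1100\|g\|^2$. □

We are now ready for the main result of this section.

**Theorem 4.** *There is an $\varepsilon_0\in(0,\frac1{200}]$, depending only on $s,\gamma,\sigma$, with the following property. Let $n\ge2$ and $\varepsilon\le\varepsilon_0$, and apply Algorithm 1 to problem (11) with $x^0=\bar x$. Assume that Algorithm A, when called at a point of $Q$, never returns a point $\hat x$ with $\|\hat x-x^*\|<\frac18$. Then*
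$$N(\varepsilon)>\frac{(34\varepsilon)^{-3^n}}{64s}.$$
*The assumption holds for the Josephy–Newton method and for every method whose steps have norm at most $\frac14$.*

*Proof.* For fixed $a\in(0,1)$, the definition of $\psi$ gives $\psi(a,\varepsilon)/\varepsilon^2\to\frac12$ as $\varepsilon\to0$. We can therefore choose $\varepsilon_0\le\frac1{200}$ such that all $\varepsilon\le\varepsilon_0$ satisfy
$$\psi(\tfrac18,\varepsilon)>\gamma\psi(\tfrac12,\varepsilon),\qquad72s\varepsilon\le\tfrac1{32},\qquad2200\varepsilon^2/\sigma\le\tfrac1{64}. \tag{13}$$

We first show that no trial point is accepted at an iterate in $T$. Suppose that $\hat x\in X$ and $\Psi(\hat x)\le\gamma\Psi(\bar x)$. By Lemma 1 (b), $\psi(\cdot,\varepsilon)$ is nondecreasing, so (13) forces $\hat x_1<\frac18$. Then $F_2(\hat x)\le-\frac3{16}$. Since $\rho(\hat x)\le4\varepsilon<\frac18$ by (6), it follows that $\hat x_2>\frac78$. For $2\le i<n$, the inequality $\hat x_i>\frac78$ gives $F_{i+1}(\hat x)<-\frac38$ and hence $\hat x_{i+1}>\frac78$. Thus $\|\hat x-x^*\|<\frac18$, which the assumption excludes.

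Let $\bar k:=(34\varepsilon)^{-3^n}/(64s)$. We claim that $x^k\in T$ and $|y_n^k|\le\frac1{32}$ for all $k\le\bar k$. This is true for $k=0$. Assume that it holds up to $k$, where $k+1\le\bar k$, and write $g^j:=\nabla\Psi(x^j)$.

By Theorem 1, none of $x^0,\dots,x^k$ is stationary, so all these iterations use (S.3). Lemma 5 and (13) give $\|x^j-\bar x\|\le\frac1{32}$ and $\|t_jg^j\|\le\frac1{32}$ for $j\le k$. Hence the projections are inactive and $x^{k+1}\in T$. Summing (9), we obtain
$$\sigma\sum_{j\le k}t_j\|g^j\|_2^2\le\Psi(\bar x)\le2\varepsilon^2 .$$
Lemma 5 now yields
$$|y_n^{k+1}|\le\sum_{j\le k}t_j|g_n^j|\le s(k+1)(34\varepsilon)^{3^n}+\frac{2200\varepsilon^2}{\sigma}\le\frac1{32}.$$
This proves the claim. Since $\rho\ge\varepsilon$ on $Q$, we conclude that $N(\varepsilon)>\bar k$.

It remains to verify the last statement. The Josephy–Newton point $\hat x$ at $x\in Q$ solves the MCP for the linearization of $F$ at $x$. The first component of this linearization is $\varepsilon>0$, so $\hat x_1=0$. Its second component at $\hat x$ is then
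$$y_1-4y_1^2+(1-8y_1)(\tfrac12-y_1)=\tfrac12-4y_1+4y_1^2>0 .$$
Hence $\hat x_2=0$ and $\|\hat x-x^*\|=1$. Finally, a step of norm at most $\frac14$ from $Q$ gives $\hat x_1\ge\frac3{16}$. □

Theorems 3 and 4 combine as follows.

**Corollary 1.** *Fix $L\ge8$, $d\ge2$ and the parameters of Algorithm 1, and let Algorithm A be the Josephy–Newton method. Consider the supremum of $N(\varepsilon)$ over all starting points and all polynomial maps in $\mathcal F(n,L)$ of degree at most $d$. For fixed $n\ge2$, it is $\Theta(\varepsilon^{-3^n})$ as $\varepsilon\to0$. For fixed $\varepsilon\le\varepsilon_0$, it is $2^{\Theta(3^n)}$ as $n\to\infty$.*

The cube has $3^n$ faces, so the iteration count can be exponential in the number of possible active sets. The worst problem depends on $\varepsilon$, so there is no conflict with local superlinear convergence.

The corollary concerns Algorithm 1 as stated. It does not cover the nonmonotone searches and restarts of the PATH implementation. For the whole class $\mathcal F(n,L)$, we have only located the exponent of $1/\varepsilon$ between $3^n$ and $2\cdot3^n$.

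We close this section with an obstruction that does not depend on the search direction. For an integer $\ell\ge1$, let $h:=2^{-\ell}$, and let $X_h:=X\cap h\mathbb Z^n$ be the set of feasible points with $\ell$ binary places.

**Theorem 5.** *(a) Let $F\in\mathcal F(n,L)$ and $h<2(c\varepsilon)^{3^n}/\Lambda$. Then every $x\in X_h$ with $\rho(x)\ge\varepsilon$ has a neighbour in $X_h$, at distance $h$, with a smaller value of $\Psi$.*

*(b) Let $F$ be given by (11), with $n\ge2$ and $\varepsilon\le\frac1{200}$, and let $h\ge(20\varepsilon)^{3^{n-1}}$. Then there is an $\tilde x\in X_h$ with $\rho(\tilde x)\ge\varepsilon$ such that $\Psi(x)\ge\Psi(\tilde x)$ for all $x\in X_h$ with $\|x-\tilde x\|\le\frac1{32}$.*

*Proof.* (a) Let $g:=\nabla\Psi(x)$, and let $i$ be a component attaining $\chi(x)$. By Theorem 1, $|g_i|\ge(c\varepsilon)^{3^n}$. Moreover, the distance from $x_i$ to its bound in the direction $-g_i$ is positive, and hence at least $h$. A step of length $h$ in this coordinate direction changes $\Psi$ by at most $-h|g_i|+\Lambda h^2/2<0$.

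(b) Let $x$ minimize $\Psi$ over $X_h\cap Q$, and let $i<n$. Replacing $x_i,\dots,x_n$ by $\frac12$ leaves $F_1,\dots,F_i$ unchanged and makes $F_{i+1},\dots,F_n$ zero. Minimality, Lemma 2 (a) and (12) therefore give
$$\tfrac18F_{i+1}^2\le\psi(x_{i+1},F_{i+1})\le\psi(\tfrac12,F_i)-\psi(x_i,F_i)\le36|F_i|^3|y_i|\le48|F_i|^3|F_{i+1}| .$$
Thus $20|F_{i+1}|\le(20|F_i|)^3$, and so
$$|y_{n-1}|\le\tfrac43|F_n|\le\tfrac1{15}(20\varepsilon)^{3^{n-1}}<h .$$
Since $y_{n-1}$ is a multiple of $h$, it vanishes. Hence $F_n(x)=0$, and replacing $x_n$ by $\frac12$ does not change $\Psi$. The resulting minimizer $\tilde x$ lies in $T$, so $\|\tilde x-\bar x\|\le6\varepsilon\le\frac1{32}$ by Lemma 5. Every point within distance $\frac1{32}$ of $\tilde x$ therefore belongs to $Q$. □

For fixed $L\ge8$ and $\varepsilon\le\frac1{200}$, the number of bits needed to exclude local minimizers on the grid with residual at least $\varepsilon$ is thus of exact order $3^n\log(1/\varepsilon)$.

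The proof of (b) uses only that $\frac12$ is representable and that all other representable numbers are at least $h$ away from it. It therefore applies to IEEE double precision vectors, with $h=2^{-54}$. For $\varepsilon=2^{-8}$, such a (non-strict) local minimizer exists already for $n=4$, even if $\Psi$ is evaluated exactly.

## 5. Other Merit Functions

It is suggested in [8] that the theory extends to other merit functions. We now determine what can be gained within the separable class.

For $(a,b)\in[0,1]\times\mathbb R$, let $r(a,b):=a-[a-b]_+$ be the scalar natural residual. We say that a $C^1$ function $\omega$ on this strip has *order* $q\ge2$ if, for some $c_0\in(0,1]$,
$$c_0|r(a,b)|^q\le\omega(a,b)\le c_0^{-1}|r(a,b)|^q .$$
Thus $\psi$ has order 2. Put $\Psi_\omega(x):=\sum_i\omega(x_i,F_i(x))$, define $\chi_\omega$ like $\chi$ with $\Psi_\omega$ in place of $\Psi$, and let
$$\nu:=\frac q{q-1},\qquad E(n,q):=\frac{q^n}{(q-1)^{n-1}}=q\nu^{n-1}=(q-1)\nu^n .$$

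The growth condition alone forces a weaker form of the imbalance seen in Lemma 2.

**Lemma 6.** *Let $\omega$ have order $q$, let $C_1:=10^{q-1}/c_0$, and let $t\in\mathbb R$ satisfy $C_1|t|\le1$. Then there is a point of $R:=[\frac14,\frac34]\times[-\frac14,\frac14]$ at which $\omega_b=t$ and $C_1|\omega_a|\le(C_1|t|)^\nu$.*

*Proof.* For $t=0$, take $(\frac12,0)$, which minimizes $\omega$. Otherwise put $\bar b:=(|t|/c_0)^{1/(q-1)}\le\frac1{10}$, and minimize
$$\omega(a,b)-tb+25|t|\bar b\,(a-\tfrac12)^2$$
over $R$. The value at $(\frac12,0)$ is zero, and $r(a,b)=b$ on $R$. Hence a minimizer satisfies
$$c_0|b|^q+25|t|\bar b\,(a-\tfrac12)^2\le|t|\,|b| .$$
This gives first $|b|\le\bar b$ and then $|a-\frac12|\le\frac15$. So the minimizer is interior. Stationarity yields $\omega_b=t$ and $|\omega_a|\le10|t|\bar b=|t|(C_1|t|)^{\nu-1}$. □

To attain the corresponding exponent, we strengthen the dependence on the first argument, in the spirit of the penalized function of Chen, Chen and Kanzow [3]. Define
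$$\omega^{(q)}(a,b):=W(a,b)\,\big(2\psi(a,b)\big)^{q/2},\qquad W(a,b):=\begin{cases}1+a&\text{if }b\ge0,\\2-a&\text{if }b<0.\end{cases}$$
This function is $C^1$, since $\psi$ and $\nabla\psi$ vanish where $b=0$. It has order $q$ by Lemma 1 (a).

**Theorem 6.** *Let $q\ge2$ and $n\ge1$.*

*(a) For every $\omega$ of order $q$, there is a constant $C$, independent of $n$, with the following property. For each $0<\varepsilon\le1/C$, there are an affine $F\in\mathcal F(n,1)$ and an $x\in X$ with $\rho(x)\ge\varepsilon$ and $\chi_\omega(x)\le(C\varepsilon)^{E(n,q)}$.*

*(b) Let $\omega=\omega^{(q)}$ and $x\in X$. If $\nabla F(x)$ is a $P_0$-matrix with $\|\nabla F(x)\|\le L$, where $L\ge1$, then*
$$\chi_\omega(x)\ge\Big(\frac{\rho(x)}{2^{17}qL^2}\Big)^{E(n,q)} .$$

*Proof.* (a) Choose $C\ge4$ with $C^q\ge2C_1/c_0$, and let $b_1:=\varepsilon$. Since $0\le\omega(\cdot,\varepsilon)\le\varepsilon^q/c_0$, the mean value theorem gives an $a_1\in[\frac14,\frac34]$ for which $t_1:=\omega_a(a_1,b_1)$ satisfies $|t_1|\le2\varepsilon^q/c_0$. Thus $C_1|t_1|\le(C\varepsilon)^q\le1$.

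Recursively, let $(a_{i+1},b_{i+1})$ be the point given by Lemma 6 for $t=t_i$, and put $t_{i+1}:=\omega_a(a_{i+1},b_{i+1})$. Then $C_1|t_{i+1}|\le(C_1|t_i|)^\nu\le1$. Define
$$F_1(x):=b_1,\qquad F_{i+1}(x):=b_{i+1}+a_i-x_i\quad(i<n).$$
This function belongs to $\mathcal F(n,1)$. At $x=(a_1,\dots,a_n)$, we have $\rho\ge\varepsilon$ and $\nabla\Psi_\omega=(0,\dots,0,t_n)$, with $|t_n|\le(C\varepsilon)^{q\nu^{n-1}}$.

(b) We may assume $\rho>0$. We have $\nabla\Psi_\omega=\tilde p+\nabla F(x)\tilde z$, where, with $W_i:=W(x_i,F_i)\in[1,2]$,
$$\tilde p_i=qW_i|\Phi_i|^{q-2}p_i+\operatorname{sgn}(r_i)|\Phi_i|^q,\qquad\tilde z_i=qW_i|\Phi_i|^{q-2}z_i .$$
By Lemma 1, each of these numbers is zero or has the sign of $r_i$. Since $|\Phi_i|\le2|r_i|\le2$ and $q\le2^{q-1}$, the same lemma gives
$$|\Phi_i|^q\le|\tilde p_i|\le7q|\Phi_i|^{q-1}\le28^{q-1}|r_i|,$$
$$|\tilde z_i|\le8q|\Phi_i|^{q-1},\qquad\max\{|\tilde p_i|,|\tilde z_i|\}\ge\tfrac14|\Phi_i|^{q-1}.$$
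Hence Lemma 3 applies with $K=L$, $\kappa=(8q)^{-\nu}$ and $\zeta=(\rho/2)^{q-1}/(8L)$. For these values,
$$\theta\zeta=\frac1{64qL}\Big(\frac{\rho}{32qL}\Big)^{q-1}\ge\Big(\frac{\rho}{4096\,qL^2}\Big)^{q-1}.$$
Lemma 3 and (7) give $\chi_\omega\ge28^{-(q-1)}(\theta\zeta)^{\nu^n}$. The assertion follows because $q-1\le E(n,q)$ and $28\cdot4096<2^{17}$. □

Thus $E(n,q)$ is the best possible exponent among separable merit functions of order $q$. For $q=2$, a weight between 1 and 2 lowers the Fischer–Burmeister exponent from $3^n$ to $2^n$, and no function of that order does better. For every fixed $q$, the exponent remains exponential in $n$. For $n\ge2$, it is smallest at $q=n$, where
$$E(n,n)=n\Big(1+\frac1{n-1}\Big)^{n-1}<3n .$$
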